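# The Window Length Needed for Smooth Imitation of Linear Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth imitation learning trains a policy on a window of past contexts and actions by repeatedly averaging policies. Its horizon-free guarantee assumes that every policy contracts in its past actions. We determine how much window can be saved by weakening this assumption, for scalar linear experts of order $k$ with poles in a known region.

Consider any class, fixed in advance, of policies that are differentiable at the rest state and whose pairwise averages are stable. To imitate every expert with worst-case relative error at most a fixed $\epsilon<1$, the class needs a window of $(1-o(1))kW_1$ as $k\to\infty$. Here $W_1$ is the *mean* over frequencies of the largest delay per pole. An explicit convex class with window $\lfloor kW_1\rfloor+1$ imitates every expert exactly. With $o(k)$ further lags and a fixed prefilter in the regression step, we also obtain a horizon-free improvement bound. For contractive policies, the threshold is instead set by the *maximum* over frequencies.

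For poles in $[0,r]$ and $H=(1+r)/(1-r)$, the two thresholds are $1+\frac1\pi\log H$ and $H$ lags per pole. For poles anywhere in the disc of radius $r$, they differ by at most a factor of two.

## 1 Introduction

Le, Yue and Carr [1] train an automated camera to follow a human operator. Their policy reads the last $\tau$ contexts and its own last $\tau$ actions. Each training round fits a new policy by regression and interpolates it with the current one. They bound the resulting change in loss independently of the horizon, provided that every policy is *self-smooth*: Lipschitz in its past actions with a constant below one. Their proof treats one past action, and they note that it extends to $\tau$ of them. Le et al. [2] develop the method further.

Self-smoothness can fail even for a stable expert. A camera with inertia obeys a recursion such as $y_t=2ry_{t-1}-r^2y_{t-2}+(1-r)^2x_t$, which is far from contractive when $r$ is close to one. A longer window can reproduce the same behavior with smaller feedback coefficients. The cost of the assumption can therefore be measured in window length, which is also the size of the regression problem.

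We compute this cost for linear experts, and we compute the least cost of any replacement assumption that keeps interpolated policies stable. The comparison shows how far the framework of [1] can be extended. For overdamped experts, the window can be made logarithmic rather than linear in the expert's time constant. If arbitrary oscillations are allowed, self-smoothness is asymptotically within a factor of two of the best possible assumption.

## 2 Problem Setup

Contexts $x_t$ and actions $y_t$ are real, and roll-outs start from $x_t=y_t=0$ for $t\le0$. We write $\|y\|^2=\frac1T\sum_{t=1}^Ty_t^2$. The variable $z$ acts as a one-step delay, so a rational function without poles in the closed unit disc acts as a causal filter. Its gain, taken over all horizons, is its maximum modulus $\|\cdot\|_\infty$ on the unit circle. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

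**Experts.** Let $\Lambda$ be a compact subset of the open unit disc that contains $0$ and is closed under conjugation. The family $\mathcal E_k(\Lambda)$ consists of the experts $y^\star=(a/p)x$, where $a$ and $p$ are real polynomials with
$$p(z)=\prod_{j=1}^k(1-\lambda_jz),\qquad\lambda_j\in\Lambda,\qquad\deg a\le k,\qquad\|a/p\|_\infty\le1.$$
We call the $\lambda_j$ the poles.

**Policies.** As in [1], a policy of window $\tau$ acts by $y_t=\pi(x_{t:t-\tau},y_{t-1:t-\tau})$. Policies may be nonlinear. We assume throughout that $\pi(0)=0$ and that $\pi$ is differentiable at $0$.

- A policy is *stable* if, under zero context, the rest state of its recursion is locally exponentially stable.
- A policy is *self-smooth* with constant $L<1$ if $|\pi(x,y)-\pi(x,y')|\le L\max_i|y_i-y_i'|$ for all $x,y,y'$.
- A class $\Pi$ is *safe* if $\beta\hat\pi+(1-\beta)\pi$ is stable for all $\pi,\hat\pi\in\Pi$ and $\beta\in[0,1]$.
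- A policy *$\epsilon$-imitates* an expert if its roll-out satisfies $\|y-y^\star\|\le\epsilon\|x\|$ for every $T$ and $x$.
- A class *$\epsilon$-covers* a family if each expert in the family is $\epsilon$-imitated by some member of the class.

Every class of self-smooth policies is safe. The policy that never moves attains $\epsilon=1$, and $\epsilon=0$ means exact imitation.

A *linear policy* is a pair $(q,b)$ of real polynomials of degree at most $\tau$ with $q(0)=1$. It acts by $qy=bx$, and interpolation averages the pairs. It is stable exactly when $q$ has no zero in the closed unit disc. We then also call $q$ stable.

**The delay envelope.** Define
$$P_\lambda(\theta)=\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2},\qquad Q_\lambda=\frac{P_\lambda+P_{\bar\lambda}}2,\qquad W(\theta)=\max_{\lambda\in\Lambda}Q_\lambda(\theta).$$
The two thresholds are
$$W_1=\frac1{2\pi}\int_0^{2\pi}W(\theta)\,d\theta,\qquad W_\infty=\max_\theta W(\theta).$$
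The error terms use $r=\max_{\lambda\in\Lambda}|\lambda|$ and
$$H=\frac{1+r}{1-r},\qquad d(\theta)=\operatorname{dist}(e^{i\theta},\Lambda),\qquad V=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{d(\theta)}.$$

## 3 Our Contributions

Fix $\Lambda$, $\epsilon<1$ and $L\in(0,1)$, and let $k\to\infty$. In the setting of Section 2 we show the following.

- The shortest window of a safe class that $\epsilon$-covers $\mathcal E_k(\Lambda)$ is $(1+o(1))kW_1$.
- A horizon-free improvement bound holds at the same asymptotic window, once the regression is prefiltered.
- For self-smooth classes with constant $L$, the shortest window is $(1+o(1))kW_\infty$.

These results relate to earlier work as follows.

- **Over-parameterization.** The closest result we know is due to Hardt, Ma and Recht [3]. They multiply a system's denominator by a cofactor to move it into a convex set of stable polynomials with positive real part. Their sufficient degree scales with $1/(1-r)$ and depends on root separation. We take the cofactor idea from them. We optimize over all safe classes, allow repeated poles, and prove matching lower bounds. For real poles, this makes the dependence on $1/(1-r)$ logarithmic.
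- **Robust stability.** Linear self-smoothness is known in control as superstability [4]. The link between stable convex hulls and phase differences below $\pi$ is classical [5], as is the use of a central polynomial [6]. To our knowledge, the degree needed to give a whole family of systems a stable convex hull has not been determined before.
- **Fixed filters.** Spectral filtering [7] and sequence preconditioning [8] use real or nearly real spectra to obtain short feature vectors for prediction. They do not address the stability of averaged closed loops. The imitation lower bounds of [9, 10] concern data and computation, whereas ours concern representation.
- **Approximation theory.** Positivity of a residual density governs weighted polynomial approximation [11], and placing zeros at quantiles is a standard technique there [12]. The number $kH$ is known as the point where the coefficients of a Blaschke power begin to decay [13], which anticipates the self-smooth threshold. Lemma A.1 adapts Baxter's method [14], and prefiltered regression goes back to [15].

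## 4 Approach

### 4.1 A Budget for Delay

Write a stable real polynomial as $q=\prod_{i=1}^\tau(1-\mu_iz)$, padding with $\mu_i=0$ if necessary. Its all-pass filter and its *group delay* are
$$B_q(z)=\prod_{i=1}^\tau\frac{z-\mu_i}{1-\bar\mu_iz},\qquad D_q=\sum_{i=1}^\tau P_{\mu_i}.$$
On the circle $B_q=z^\tau\bar q/q$. With primes denoting derivatives in $\theta$,
$$D_q=(\arg B_q)'=\tau-2(\arg q)',\qquad\frac1{2\pi}\int_0^{2\pi}D_q=\tau.\tag{1}$$
Here $\arg q$ is the continuous branch on the disc that vanishes at $0$. We use the same notation for an expert's denominator $p$, with $k$ in place of $\tau$. Its poles are closed under conjugation, so $D_p\le kW$.

Equation (1) says that a policy has an average delay of $\tau$ to distribute over frequencies. To imitate $B_p$ it must supply roughly $D_p$ at each frequency. Safety forces all members of a class to distribute their delay in roughly the same way. The common distribution must therefore dominate $kW$, which costs $kW_1$. Self-smoothness forces a roughly flat distribution, which costs $kW_\infty$.

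To use a distribution that is not flat, fix a stable $q_0$ with $q_0(0)=1$ and $\deg q_0\le\tau$, and let
$$\Pi(q_0,L)=\{\text{linear policies }(q,b)\text{ of window }\tau:\ \|q/q_0-1\|_\infty\le L\}.$$
This class is convex. For $L<1$ it is safe, by the maximum principle. Given contexts $x$, define the *filtered prediction* of $\pi=(q,b)$ along a trajectory $y$ by
$$\pi[y]=(1-q/q_0)\,y+(b/q_0)\,x.$$
Its entry at time $t$ uses only earlier entries of $y$, and its unique fixed point is the roll-out of $\pi$. For $q_0=1$ it is the ordinary one-step prediction. It is affine in $\pi$, so Line 4 below is a convex least-squares problem.

**Algorithm 1** Policy interpolation of [1], with a fixed prefilter

1. Choose $\pi_0\in\Pi(q_0,L)$.
2. **For** $n=1,2,\dots$:
3. &emsp;Roll out $\pi_{n-1}$ to obtain $y$.
4. &emsp;Fit $\hat\pi_n\in\arg\min_{\pi\in\Pi(q_0,L)}\|\pi[y]-y^\star\|$.
5. &emsp;Set $\pi_n=\beta\hat\pi_n+(1-\beta)\pi_{n-1}$.

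### 4.2 Theoretical Guarantees

The statements below hold for all $k\ge1$ and all $\Lambda$ as in Section 2. For $\epsilon\in[0,1)$ put $M=1+\log\frac1{1-\epsilon}$. The proofs are in the appendices.

**Theorem 4.1 (Lower Bound).** *If a safe class of window $\tau$ $\epsilon$-covers $\mathcal E_k(\Lambda)$, then*
$$\tau\ge kW_1-CVk^{1/3}M^{2/3}.$$

**Theorem 4.2 (Matching Class).** *There is a convex safe class of linear policies, of window $\lfloor kW_1\rfloor+1$, that $0$-covers $\mathcal E_k(\Lambda)$.*

Thus exact imitation costs the same, to leading order, as any fixed improvement over standing still.

**Theorem 4.3 (Policy Improvement).** *Let $L\in(0,1)$ and $\kappa=\log(2kV/L)$. For some*
$$\tau\le kW_1+CV(k^{2/3}\kappa^{1/3}+\kappa)$$
*and some $q_0$ depending only on $k,\Lambda,L$, the class $\Pi(q_0,L)$ $0$-covers $\mathcal E_k(\Lambda)$.*

*Moreover, fix any horizon and contexts, and let the trajectory loss $\mathcal L$ be convex and $L_\ell$-Lipschitz for $\|\cdot\|$. For $\pi,\hat\pi\in\Pi(q_0,L)$ and $\beta\in[0,1]$, let $y$ and $y_{\rm new}$ be the roll-outs of $\pi$ and $\beta\hat\pi+(1-\beta)\pi$. With $\delta=\|\hat\pi[y]-y\|$,*
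$$\mathcal L(y_{\rm new})-\mathcal L(y)\le\beta\Big[\mathcal L(\hat\pi[y])-\mathcal L(y)+\frac{L_\ell L}{1-L}\,\delta\Big].\tag{2}$$
*In particular, if $L=1/5$ and the expert lies in $\mathcal E_k(\Lambda)$, each round of Algorithm 1 multiplies the training error $\|y-y^\star\|$ by at most $1-\beta/2$.*

Inequality (2) is the contraction argument of [1] in filtered form. The new part is that one short class supports it for the entire expert family.

**Theorem 4.4 (Cost of Self-Smoothness).**

*(a) If a class of self-smooth policies of window $\tau$ $\epsilon$-covers $\mathcal E_k(\Lambda)$, then $\tau\ge kW_\infty-CHk^{1/3}M^{2/3}$.*

*(b) Let $L\in(0,1)$ and $\kappa=\log(2kH/L)$. The linear self-smooth policies with constant $L$ $0$-cover $\mathcal E_k(\Lambda)$ at some window $\tau\le kW_\infty+CH(\sqrt{k\kappa}+\kappa)$.*

*(c) Fix $\Lambda$, $\epsilon$ and $\gamma\in(0,1)$. There is $c>0$ such that, for all large $k$, some expert in $\mathcal E_k(\Lambda)$ has the following property. If a stable policy of window $\tau\le(1-\gamma)kW_\infty$ $\epsilon$-imitates it, then the policy's linearization $(q,b)$ satisfies $\|q\|_\infty\ge e^{ck}$ and $\|1/q\|_\infty\ge e^{ck}$.*

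Part (c) shows that allowing a subexponential Lipschitz constant does not move the threshold. It also identifies the price of shorter windows. Errors injected into the raw recursion, including rounding errors, pass through $1/q$ and can be amplified exponentially in $k$. This is why Theorem 4.3 measures regression error after filtering.

## 5 Examples

**Overdamped experts.** Let $\Lambda=[0,r]$. The value $P_\lambda(\theta)$ increases in $\lambda$ exactly while $\cos\theta>2\lambda/(1+\lambda^2)$. Define $\theta_0$ by $\tan(\theta_0/2)=1/H$. Then $W$ equals $P_r$ on $[0,\theta_0]$, equals $1/\sin\theta$ on $[\theta_0,\pi/2]$, and equals $1$ on $[\pi/2,\pi]$. The three integrals are $\pi/2$, $\log H$ and $\pi/2$. Hence
$$W_1=1+\frac1\pi\log H,\qquad W_\infty=H.$$
Since $d(\theta)\ge\max(1/H,|\sin\theta|)$, we also have $V\le CW_1$.

For $k=10$ and $r=0.99$, Theorem 4.2 gives a safe class of window $27$. Exact imitation by self-smooth policies needs $\tau\ge891$. Indeed, the impulse response of $(1-r)^k/(1-rz)^k$ is nondecreasing up to lag $(k-1)r/(1-r)=891$. At lag $\tau+1$ the impulse has left the window, and a self-smooth action must be smaller than the largest of the preceding $\tau$ actions.

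**Oscillatory experts.** Let $\Lambda=\{|\lambda|\le r\}$. Taking $\lambda=re^{i\theta}$ gives $W\ge H/2$. One of $\lambda,\bar\lambda$ is always at distance at least $|\sin\theta|$ from $e^{i\theta}$, so $2W\le H+\min(H,2/|\sin\theta|)$. Hence
$$H/2\le W_1\le H/2+C(1+\log H),\qquad W_\infty=H,\qquad V\le2W_1.$$

In both examples, for fixed $\epsilon$, the shortest safe window is $kW_1(1+O(k^{-2/3}))$, uniformly in $r$.

The lower bounds are informative only once $k$ exceeds a constant. They concern worst-case contexts and classes fixed before the expert is seen, and they do not restrict a learner that chooses its class from the data.

## A Construction of the Policy Classes

Both appendices use some elementary facts. The functions $W$ and $d$ are even and continuous, and $d$ is 1-Lipschitz. For $\lambda\in\Lambda$,
$$\frac1H\le d\le1,\qquad1\le W\le\min\Big(H,\frac2d\Big),\qquad|Q_\lambda'|\le\frac2{d^2},\qquad|Q_\lambda''|\le\frac6{d^3}.\tag{3}$$
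The derivative bounds follow from $P_\lambda=1+2\operatorname{Re}\frac\lambda{e^{i\theta}-\lambda}$.

If $g$ is a real polynomial with $g(0)=1$ and $\deg g\le\tau-k$, then the policy $(pg,ag)$ imitates the expert $a/p$ exactly. Each construction finds such a *cofactor* $g$.

### A.1 Proof of Theorem 4.2

Let $\tau=\lfloor kW_1\rfloor+1$ and $\nu=kW+\tau-kW_1$. Then $\nu>kW$, and $\nu$ has mean $\tau$. The function $\phi(\theta)=\frac12(\tau\theta-\int_0^\theta\nu)$ is therefore $2\pi$-periodic. Take the class of linear policies satisfying
$$\operatorname{Re}\big(e^{-i\phi(\theta)}q(e^{i\theta})\big)>0\quad\text{for all }\theta.\tag{4}$$
It is convex. Every $q$ in it has winding number zero on the circle, so it is stable.

Fix an expert. Put $n=\tau-k\ge1$ and $\psi(\theta)=\int_0^\theta(\nu-D_p)$. This function is odd and strictly increasing, and it gains $2\pi n$ per period. By (1) and $\arg p(1)=0$,
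$$e^{-i\phi}p=|p|\,e^{i\psi/2}e^{-in\theta/2}.$$

Let $g_c=\prod_j(1-ze^{-i\theta_j})$, where $\theta_j$ runs over the $n$ zeros of $\cos(\psi/2)$ in $[0,2\pi)$. Define $g_s$ in the same way from $\sin(\psi/2)$. Both polynomials are real, because $\psi$ is odd.

For either polynomial, $e^{-in\theta/2}g(e^{i\theta})$ is a constant multiple of $\prod_j\sin\frac{\theta-\theta_j}2$. We have $g_c(1)>0$, so $e^{-in\theta/2}g_c$ is real and has the sign of $\cos(\psi/2)$. The quotient $g_s(z)/(1-z)$ is positive at $z=1$, so $ie^{-in\theta/2}g_s$ is real and has the sign of $\sin(\psi/2)$. For $g=(g_c+g_s)/2$ we obtain
$$\operatorname{Re}(e^{-i\phi}pg)=\frac{|p|}2\Big(|g_c|\,|\cos(\psi/2)|+|g_s|\,|\sin(\psi/2)|\Big).$$
The two summands have no common zero, so $q=pg$ satisfies (4). ∎

### A.2 Cofactors Close to a Given Polynomial

Let $\tau\ge k$, let $q_0$ be as in Section 4.1, and let $p$ be an expert's denominator. Set $\Phi=B_{q_0}/B_p$, which has modulus one on the circle. Let $\sigma=\sum_{m\ge1}|\hat\Phi(-m)|$ be the total size of its negative Fourier coefficients.

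**Lemma A.1.** *If $\sigma\le1/4$, there is a cofactor $g$ with $\|pg/q_0-1\|_\infty\le4\sigma$.*

*Proof.* Work with Fourier series whose coefficients are real and absolutely summable, under the $\ell_1$ norm of the coefficients. Call a series analytic if it has no negative frequencies, and let $[\cdot]_-$ keep only the negative frequencies.

For analytic $u$ define $\mathcal Au=\overline{[\Phi u]_-}$, which is again analytic. Since $[\Phi u]_-=[[\Phi]_-u]_-$, the operator $\mathcal A$ has norm at most $\sigma$. Put
$$u=(I-\mathcal A^2)^{-1}1,\qquad v=\mathcal Au,\qquad F=\bar u-\Phi v.$$
Then $u=1+\mathcal Av$, so both
$$F=1+[\Phi v]_--\Phi v\qquad\text{and}\qquad\Phi\bar F=\Phi u-[\Phi u]_-$$
are analytic. Also
$$\|F-1\|_\infty\le\frac{\sigma^2+\sigma}{1-\sigma^2}=\frac\sigma{1-\sigma}.$$

Let $G=Fq_0/p$, which is analytic. On the circle $\Phi=z^{\tau-k}\bar q_0p/(q_0\bar p)$. Hence $z^{\tau-k}\bar G=\Phi\bar Fq_0/p$ is analytic too. It follows that $G$ is a real polynomial of degree at most $\tau-k$. The cofactor $g=G/F(0)$ satisfies
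$$\|pg/q_0-1\|_\infty=\|F/F(0)-1\|_\infty\le\frac{2\sigma}{1-2\sigma}\le4\sigma.\qquad∎$$

**Lemma A.2.** *Let $0<\eta\le1/4$. Let $h$ be $2\pi$-periodic and $\eta$-Lipschitz with $0<h\le\eta d$, and put $\zeta(\theta)=e^{i\theta-h(\theta)}$. Then*
$$-\log|B_p(\zeta(\theta))|\le(1+4\eta)\,h(\theta)\,kW(\theta),\tag{5}$$
$$\sigma\le2\max_\theta|\Phi(\zeta(\theta))|\cdot\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{h(\theta)}.\tag{6}$$

*Proof.* The radial segment from $e^{i\theta}$ to $\zeta(\theta)$ has length at most $h(\theta)\le\eta d(\theta)$. For $w$ on this segment and $\lambda\in\Lambda$, both $|w-\lambda|$ and $|1-\bar\lambda w|$ are at least $(1-\eta)|e^{i\theta}-\lambda|$. Therefore
$$\Big|\frac{d}{dw}\log B_p(w)\Big|\le\sum_j\frac{1-|\lambda_j|^2}{|w-\lambda_j|\,|1-\bar\lambda_jw|}\le\frac{kW(\theta)}{(1-\eta)^2}.$$
Integrating along the segment gives (5).

The function $\Phi$ has no pole on these segments. We may thus move the contour in $\hat\Phi(-m)=\frac1{2\pi i}\oint\Phi(z)z^{m-1}dz$ to the curve $\zeta$. Sum over $m\ge1$, using $|d\zeta|\le2|\zeta|\,d\theta$ and $|\zeta|/(1-|\zeta|)\le1/h$. This gives (6). ∎

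### A.3 Proof of Theorem 4.3

**Choice of $q_0$.** Let $K_0=C_1(k^{2/3}\kappa^{1/3}+\kappa)$, where $C_1$ is a large absolute constant. Since $V\ge1$, we can choose $K\in[K_0,K_0+1]$ so that $\tau=kW_1+KV$ is an integer. Put
$$\nu=kW+\frac Kd,\qquad\xi=\frac K{22(k+K)},\qquad\eta=\xi^2,\qquad h=\eta d.$$
Call $\theta_i$ a *node* if $\int_0^{\theta_i}\nu\in\pi+2\pi\mathbb Z$. There are $\tau$ nodes per period, placed symmetrically about zero. Let $\mu_i=\zeta(\theta_i)$ and $q_0=\prod_i(1-\mu_iz)$. This polynomial is real and stable, and it does not depend on the expert.

**Size of $B_{q_0}$ on the contour.** At a node, $B_{q_0}(\zeta)=0$. Fix any other $\theta$, and write $d,h,\nu,W,\zeta$ for the values there.

For $|t|\le\xi d$, each distance $|e^{i(\theta+t)}-\lambda|$ lies within a factor $1\pm\xi$ of $|e^{i\theta}-\lambda|$. Hence
$$\nu(\theta+t)\ge(1-2\xi)\nu,\qquad h(\theta+t)\ge(1-\xi)h.$$
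Set $\Delta=2\pi/((1-2\xi)\nu)$ and $J=\lfloor\xi d/\Delta\rfloor$. For $j\le J$, the $j$-th node on either side of $\theta$ is within distance $j\Delta$.

For such a node write $\theta_i=\theta+t$ and $h_i=h(\theta_i)$, so that $|h-h_i|\le\eta|t|$. With $\omega=2(1-\xi)h$,
$$\Big|\frac{1-\bar\mu_i\zeta}{\zeta-\mu_i}\Big|^2=1+\frac{2\sinh h\,\sinh h_i}{\cosh(h-h_i)-\cos t}\ge1+\frac{4hh_i}{(1+2\eta^2)t^2}\ge1+\frac{\omega^2}{t^2}.$$
All other factors of $B_{q_0}(\zeta)$ have modulus at most one. Combining the two sides gives
$$|B_{q_0}(\zeta)|^{-1}\ge\prod_{j=1}^J\Big(1+\frac{\omega^2}{j^2\Delta^2}\Big).$$

Let $A=\pi\omega/\Delta=(1-\xi)(1-2\xi)h\nu$. By Euler's formula, the product over all $j\ge1$ equals $\sinh(A)/A$, which is at least $e^A/(1+2A)$. The logarithm of the omitted tail is at most
$$\frac{2\omega^2}{\Delta^2(J+1)}\le\frac{2\omega^2}{\Delta\xi d}\le2\xi A.$$
Therefore
$$-\log|B_{q_0}(\zeta)|\ge(1-5\xi)h\nu-\log(1+2h\nu).$$

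**Covering.** We have $h\nu=\eta(kWd+K)$ and $Wd\le2$. Subtracting (5) gives
$$-\log|\Phi(\zeta)|\ge\eta(K-5\xi K-11\xi k)-\log\big(1+2\eta(2k+K)\big).$$
By the choice of $\xi$, the first term is at least $Y/2$, where $Y=\eta K$. Since $\eta^{-1}\le Ck^2$, inequality (6) yields
$$\sigma\le CVk^2(1+Y)e^{-Y/2}.$$
Finally $Y\ge\min(K^3/k^2,K)/1936\ge C_1\kappa/1936$. For large $C_1$ this gives $\sigma\le L/4$, for every expert. Lemma A.1 then places an exact imitator in $\Pi(q_0,L)$.

**Improvement.** Let $\pi_{\rm new}=\beta\hat\pi+(1-\beta)\pi$ and
$$y^\circ=\pi_{\rm new}[y]=(1-\beta)y+\beta\hat\pi[y].$$
The map $\pi_{\rm new}[\cdot]$ is $L$-Lipschitz and fixes $y_{\rm new}$. Thus
$$\|y_{\rm new}-y^\circ\|\le L\|y_{\rm new}-y\|\le L\big(\|y_{\rm new}-y^\circ\|+\beta\delta\big),$$
so $\|y_{\rm new}-y^\circ\|\le L\beta\delta/(1-L)$. The Lipschitz property and convexity of $\mathcal L$ give (2).

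For the last claim, take $\mathcal L(y)=\|y-y^\star\|=:E$. The filtered prediction of an exact imitator fixes $y^\star$, so along $y$ it is within $LE$ of $y^\star$. Hence $\mathcal L(\hat\pi[y])\le LE$ and $\delta\le(1+L)E$. For $L=1/5$, the right side of (2) is at most $-\beta E/2$. ∎

### A.4 Proof of Theorem 4.4(b)

Let $K_0=C_1(\sqrt{k\kappa}+\kappa)$, and choose $K\in[K_0,K_0+1]$ so that $\tau=kW_\infty+KH$ is an integer. Take $q_0=1$, so that $B_{q_0}=z^\tau$. Set $\eta=K/(8(k+K))$, $h\equiv\eta/H$ and $Y=\eta K$. By (3) and (5),
$$-\log|\Phi(\zeta)|\ge\eta(K-4\eta k)\ge Y/2.$$
We have $\eta^{-1}\le16k$ and $\tau\le16Hk(1+Y)$. Inequality (6) then gives
$$4\sigma\sqrt\tau\le C(Hk)^{3/2}(1+Y)e^{-Y/2}.$$
Since $Y\ge C_1\kappa/16$, this is at most $L$ for large $C_1$. Lemma A.1 provides $q=pg$. By Cauchy–Schwarz and Parseval, its coefficients satisfy
$$\sum_{i=1}^\tau|q_i|\le\sqrt\tau\,\|q-1\|_\infty\le L.\qquad∎$$

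## B Analysis of the Lower Bounds

We use one standard fact [16, Chapter VI]. Write $\|w\|_*=\sup_I|I|^{-1}\int_I|w-w_I|$, where $I$ ranges over arcs and $w_I$ is the mean of $w$ on $I$. Then the conjugate function $\tilde u$ of a bounded function $u$ on the circle satisfies $\|\tilde u\|_*\le C\|u\|_\infty$.

**Reduction to linear policies.** Replace each policy by its derivative $(q,b)$ at the origin. This commutes with interpolation, and it preserves the three properties we need.

- Differentiating the exponential stability bound at each fixed time shows that the powers of the Jacobian decay exponentially. So $q$ is stable.
- Applying $\epsilon$-imitation to contexts $tx$ and letting $t\to0$ gives $\|b/q-a/p\|_\infty\le\epsilon$.
- Self-smoothness gives $\sum_{i\ge1}|q_i|<1$.

**Hard experts.** For $\lambda\in\Lambda$, let $p_\lambda$ have $\lfloor k/2\rfloor$ copies of each of the poles $\lambda$ and $\bar\lambda$, with one more pole at $0$ if $k$ is odd. The all-pass filter $B_{p_\lambda}$ belongs to $\mathcal E_k(\Lambda)$, and $D_{p_\lambda}\ge(k-1)Q_\lambda$.

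**Lemma B.1 (Imitation requires delay).** *Let $(q,b)$ be a stable linear policy with $\|b/q-B_p\|_\infty\le\epsilon<1$. Then $D_q\ge D_p+w'$ for some smooth periodic $w$ with $\|w\|_*\le CM$.*

*Proof.* Let $f=b/q$. On the circle $1-\epsilon\le|f|\le1+\epsilon$, and $\arg f=\arg B_p+v$ for a smooth periodic $v$ with $|v|<\pi/2$. In particular $b$ has no zero on the circle, so we can write
$$b=c_0\prod_{i\le m}(z-\alpha_i)\prod_{m<i\le\tau}(1-\alpha_iz),\qquad|\alpha_i|<1.$$
Each of the two groups is closed under conjugation. Put
$$b^\circ=\prod_{i\le\tau}(1-\alpha_iz),\qquad U=\prod_{i\le m}\frac{z-\alpha_i}{1-\bar\alpha_iz},\qquad O=b^\circ/q,$$
so that $f=c_0UO$. By (1),
$$(\arg U)'\le D_{b^\circ}=D_q-2(\arg O)'.$$
Therefore
$$D_p+v'=(\arg U)'+(\arg O)'\le D_q-(\arg O)'.$$

Take $w=v+\arg O$. The function $O$ is analytic and zero-free on the closed disc, with $O(0)=1$. On the circle, $\log|O|$ differs from $\log|f|$ by a constant. So $\arg O$ is the conjugate function of $\log|f|$. Since $|\log|f||\le M$, we get $\|w\|_*\le CM$. ∎

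**Lemma B.2 (Safety equalizes phase).** *Let $q(0)=q_0(0)=1$. If every convex combination of $q$ and $q_0$ is stable, then $|\arg q-\arg q_0|<\pi$.*

*Proof.* If $q/q_0=-t\le0$ somewhere in the closed disc, then $(q+tq_0)/(1+t)$ vanishes there. So $q/q_0$ avoids $(-\infty,0]$. It equals $1$ at the origin, so its continuous argument stays in $(-\pi,\pi)$. ∎

### B.1 Proof of Theorem 4.1

If $M>k$, the bound is trivial because $W_1\le2V$. Assume $M\le k$.

Fix one member of the class, and let $q_0$ be the denominator of its linearization. For each $\lambda\in\Lambda$, choose a member that $\epsilon$-imitates $B_{p_\lambda}$, with denominator $q$. By (1), $D_{q_0}=D_q+2(\arg q-\arg q_0)'$. The two lemmas give
$$D_{q_0}\ge(k-1)Q_\lambda+w_\lambda',\qquad\|w_\lambda\|_*\le CM.\tag{7}$$
The left side does not depend on $\lambda$, so we may use a different expert on each part of the circle.

Let $n=\lceil8\pi V(k/M)^{1/3}\rceil$ and $\eta=2\pi V/n$. Then $\eta$ lies between $\frac18(M/k)^{1/3}$ and $\frac14(M/k)^{1/3}$. Divide the circle at points $\theta_1,\dots,\theta_n$ into arcs on each of which $1/d$ has integral $\eta$. Let $\chi_m$ be the piecewise linear function that equals $1$ at $\theta_m$ and $0$ at the other division points. These functions sum to one.

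Write $d_m=d(\theta_m)$. Since $|(\log d)'|\le1/d$ almost everywhere, $d/d_m\in[e^{-\eta},e^\eta]$ on the support $I_m$ of $\chi_m$. The two halves of $I_m$ therefore have lengths $\ell_\pm\in[\eta d_me^{-\eta},\eta d_me^\eta]$. Choose $\lambda_m$ with $Q_{\lambda_m}(\theta_m)=W(\theta_m)$. We need three estimates.

First, integration by parts gives
$$\Big|\int\chi_mw_{\lambda_m}'\Big|\le\|\chi_m'\|_\infty\,|I_m|\,\|w_{\lambda_m}\|_*\le CM.\tag{8}$$

Second, $|\int\chi_m(\theta)(\theta-\theta_m)\,d\theta|=|\ell_+^2-\ell_-^2|/6\le C\eta^3d_m^2$. Taylor's theorem at $\theta_m$ and (3) then give
$$\int\chi_mQ_{\lambda_m}\ge W(\theta_m)\int\chi_m-C\eta^3.\tag{9}$$

Third, fix $\theta$ and let $\lambda$ attain $W(\theta)$. By (3), linear interpolation of $Q_\lambda$ has error at most $C\eta^2/d(\theta)$ at $\theta$. Hence
$$\sum_m\chi_m(\theta)W(\theta_m)\ge\sum_m\chi_m(\theta)Q_\lambda(\theta_m)\ge W(\theta)-\frac{C\eta^2}{d(\theta)}.\tag{10}$$

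Multiply (7) at $\lambda_m$ by $\chi_m$, integrate, and sum over $m$. By (1) and (8)–(10),
$$2\pi\tau=\sum_m\int\chi_mD_{q_0}\ge(k-1)\big(2\pi W_1-CV\eta^2\big)-\frac{CVM}\eta.$$
The choice of $\eta$ and the bound $W_1\le2V$ give $\tau\ge kW_1-CVk^{1/3}M^{2/3}$. ∎

### B.2 Proof of Theorem 4.4(a) and (c)

Choose $\lambda$ and $\theta_*$ with $Q_\lambda(\theta_*)=W_\infty$, and use the expert $B_{p_\lambda}$. By Lemma B.1 and (1), the linearization of any stable $\epsilon$-imitator satisfies
$$\tau\ge(k-1)Q_\lambda+(w+2\arg q)',\qquad\|w\|_*\le CM.\tag{11}$$

**Part (a).** Since $W_\infty\le H$, we may assume $M\le k$. Self-smoothness gives $\operatorname{Re}q>0$ on the closed disc, so $|\arg q|<\pi/2$. Put $\eta=(M/k)^{1/3}$. Integrate (11) against the symmetric tent of height one, centered at $\theta_*$, with half-width $\ell=\eta/H$. Using $|Q_\lambda''|\le6H^3$ and arguing as in (8) and (9),
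$$\tau\ell\ge(k-1)(W_\infty\ell-C\eta^3)-CM.$$
Dividing by $\ell$ proves the claim.

**Part (c).** Fix a smooth periodic $\chi\ge0$, independent of $k$, with $\int\chi=1$ and $\int\chi Q_\lambda\ge(1-\gamma/2)W_\infty$. The function $\arg q$ is the conjugate of $\log|q|$, and conjugation is antisymmetric. Hence
$$\Big|\int\chi\,(\arg q)'\Big|\le\|\widetilde{\chi'}\|_\infty\int\big|\log|q|\big|.$$
Integrating (11) against $\chi$ gives
$$\tau\ge(k-1)(1-\gamma/2)W_\infty-C_\chi\Big(M+\int\big|\log|q|\big|\Big),$$
where $C_\chi$ depends only on $\chi$.

If $\tau\le(1-\gamma)kW_\infty$, it follows that $\int|\log|q||\ge4\pi ck$ for some $c>0$ and all large $k$. Since $q$ is stable and $q(0)=1$, the mean of $\log|q|$ is zero. Its positive and negative parts therefore each have mean at least $ck$. This gives $\|q\|_\infty\ge e^{ck}$ and $\|1/q\|_\infty\ge e^{ck}$. ∎
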